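\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\dive}{div}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{CondG}{Condition (G)}
\numberwithin{equation}{section}

\begin{document}
\title{Occurrence of the Lavrentiev phenomenon for autonomous functionals with Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Given a Borel Lagrangian $L:\R^n\times\R^n\to[0,+\infty]$ and $\sigma>0$, we add noise to the problem with one end-point condition:
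\[
\min\ \E\int_0^1L(X_t,u_t)\,dt\,:\qquad dX_t=u_t\,dt+\sigma\,dW_t,\quad X_0=0 .
\]
Suppose that $L$ is bounded on the graph of a single bounded Borel function. We prove that bounded velocities $u$ give the same infimum as velocities in $L^p$ whenever $p\ge p_n$, where $p_1=1$, $p_2=3/2$ and $p_n=2$ for $n\ge3$. These exponents are optimal. For $1\le p<p_n$ we construct a smooth autonomous Lagrangian, convex in the velocity, for which the two infima differ at every noise level. Thus noise can remove the Lavrentiev phenomenon, and it can create it for Lagrangians covered by the theorem of Alberti and Serra Cassano.
\end{abstract}

\section{Introduction}

The autonomous problem with one end-point condition asks for the infimum of
\[
\int_0^1L(y(t),y'(t))\,dt
\]
over the absolutely continuous $y:[0,1]\to\R^n$ with $y(0)=0$. The Lavrentiev phenomenon occurs when this infimum cannot be approached with Lipschitz functions. Alberti and Serra Cassano \cite{ASC} excluded it for all non-negative Borel Lagrangians that satisfy
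\begin{equation}\tag{B}
\forall K>0\quad\exists r>0\qquad \sup\{L(z,v):|z|\le K,\ |v|\le r\}<+\infty .
\end{equation}
Mariconda \cite{M} extended their theorem and clarified the role of the number of end-point conditions.

For $n=1$, Cerf and Mariconda \cite{CM} showed that much less is needed. Their Condition (R) only asks that $L$ be locally bounded on the graphs of two locally Lipschitz functions $\rho^-<0<\rho^+$. They also showed that the phenomenon occurs for
\begin{equation}\label{eq:CM}
L(z,v)=\Big(v^2-\frac1{4z^2}\Big)^2v^2\quad(z\ne0),\qquad L(0,v)=1 .
\end{equation}

The functions $\rho^\pm$ are feedback laws that can be used at a bounded cost, and there are two of them because the trajectory must be able to move in both directions. One graph does not suffice, since \eqref{eq:CM} is bounded on the graph of $\rho=0$. A Brownian particle, however, moves in all directions by itself, and a problem with only an initial condition keeps its meaning when noise is added. We therefore consider
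\begin{equation}\tag{P$_\sigma$}
\min\ \E\int_0^1L(X_t,u_t)\,dt\,:\qquad X_t=\int_0^tu_s\,ds+\sigma W_t ,
\end{equation}
and ask whether one graph is now enough to exclude the phenomenon.

\begin{CondG}
There is a bounded Borel function $\rho:\R^n\to\R^n$ such that
\[
\sup_{z\in\R^n}L(z,\rho(z))<+\infty .
\]
\end{CondG}

The answer depends on the dimension. Set
\[
p_1=1,\qquad p_2=\frac32,\qquad p_n=2\quad(n\ge3).
\]
We prove that \emph{Condition} (G) \emph{guarantees that bounded velocities and velocities in $L^p$ give the same infimum in} (P$_\sigma$) \emph{if and only if $p\ge p_n$} (Theorems \ref{thm:gap} and \ref{thm:nogap}). In the scalar case there is thus no phenomenon at all under (G). For $n\ge2$ our counterexamples are of class $C^\infty$, so they satisfy (B) as well as (G). Hence the conclusion of Alberti and Serra Cassano does not survive an arbitrarily small noise.

We know of no earlier study of this question. The proofs in \cite{ASC,CM,M} reparametrize time, which here would change the intensity of the noise. In stochastic control, unbounded controls are classically reduced to bounded ones under continuity and growth assumptions on the cost \cite{FS,K}; we make no such assumptions. Heinricher and Mizel \cite{HM} found a stochastic gap of another kind, between singular and absolutely continuous controls. Krylov's It\^o formulas for singular drifts \cite{K2} concern functions with integrable second derivatives and drifts dominated by a function of $(t,x)$ in $L^{n+1}$, and neither property is available to us.

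The sufficiency of $p=2$ is what Girsanov's theorem suggests, and it is the easy part of the result. The main work lies in the counterexamples and in the planar case. The exponent $3/2=2-1/2$ comes from the exponent $1/2$ in Beurling's estimate and in the classical $\cos\pi\rho$ theorem.

\section{The functional and the phenomenon}

\subsection{The functional}

Let $L:\R^n\times\R^n\to[0,+\infty]$ be Borel and let $\sigma\ge0$. An \emph{admissible process} is a process
\[
X_t=\int_0^tu_s\,ds+\sigma W_t,\qquad t\in[0,1],
\]
on some filtered probability space, where $W$ is an $n$-dimensional Brownian motion for the filtration and $u$ is progressively measurable with $\int_0^1|u_t|\,dt<+\infty$ a.s. This is the usual weak formulation. The energy of $X$ is
\[
F(X)=\E\int_0^1L(X_t,u_t)\,dt .
\]

\subsection{The Lavrentiev phenomenon}

For $1\le p<+\infty$, let $\cA_p$ be the class of admissible processes with $\int_0^1|u_t|^p\,dt<+\infty$ a.s. Let $\cA_\infty$ be the class of those for which $|u|$ is bounded by some deterministic constant. We set
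\[
m_p=\inf\{F(X):X\in\cA_p\},
\]
which is non-decreasing in $p$.

\begin{definition}
The \emph{Lavrentiev phenomenon} occurs for (P$_\sigma$) at the exponent $p$ if $m_p<m_\infty$.
\end{definition}

\begin{remark}
For $\sigma=0$, the numbers $m_p$ and $m_\infty$ are the classical infima over $W^{1,p}$ and over the Lipschitz functions. Both theorems below remain true if $\cA_p$ is defined by the stronger requirement $\E\int_0^1|u_t|^p\,dt<+\infty$.
\end{remark}

The letter $C$ denotes constants that may change from line to line. We write $s^-=\max\{-s,0\}$.

\section{Occurrence of the phenomenon for (P$_\sigma$)}

\begin{theorem}[\textbf{Occurrence below $p_n$}]\label{thm:gap}
Let $n\ge2$ and $1\le p<p_n$. There is a Lagrangian $L:\R^n\times\R^n\to[0,+\infty[$ of class $C^\infty$, convex in $v$ and with $L(\cdot,0)\le1$, such that for every $\sigma>0$:
\begin{enumerate}
\item some admissible process satisfies $\E\int_0^1|u_t|^p\,dt<+\infty$ and $F(X)=0$;
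\item $m_\infty>0$.
\end{enumerate}
\end{theorem}

We use a subharmonic function $U$ that vanishes at the origin and is negative in a narrow cone. If $u$ is bounded and tangent to the level sets of $U$, then $U(X)$ is a submartingale, so $X$ cannot remain in the cone. A tangent velocity in $L^p$ can keep it there. As in Zhikov's examples for multiple integrals \cite{Z}, the defect is concentrated at the vertex of a cone.

Choose $\delta$ and $\alpha$ with
\[
p<\delta<2-\alpha<p_n .
\]
Then $0<\alpha<1$, and $\alpha>1/2$ if $n=2$. Let
\[
a=\operatorname{diag}\Big(1,\frac{\delta-1}{n-1},\dots,\frac{\delta-1}{n-1}\Big).
\]
This matrix has trace $\delta$ and eigenvalues in $]0,1]$. We write $a^{1/2}x=r\omega$ with $r\ge0$ and $|\omega|=1$, and we denote by $\theta\in[0,\pi]$ the angle between $\omega$ and $e_1$. For a function $\phi$ of $r$ alone,
\begin{equation}\label{eq:lap}
\Delta_x\,\phi(r)=(a\omega\cdot\omega)\,\phi''(r)+(\delta-a\omega\cdot\omega)\,\frac{\phi'(r)}r .
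\end{equation}

\begin{lemma}\label{lem:U}
There are $c_0>0$, $\theta_0\in]0,\pi/2[$ and a function $U$, positively homogeneous of degree $\alpha$ and smooth on $\R^n\setminus\{0\}$, such that
\[
\forall x\ne0\qquad\Delta U(x)\ge c_0|x|^{\alpha-2},
\]
and $U=-r^\alpha$ on the cone $\Gamma=\{\theta\le\theta_0\}\cup\{0\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:lap},
\[
\Delta(-r^\alpha)=\alpha r^{\alpha-2}\big((2-\alpha)\,a\omega\cdot\omega-\delta\big),
\]
which is positive at $e_1$. Let $K_\eta\subset S^{n-1}$ be the closed cap with centre $e_1$ and angular radius $\eta$, and let $\nu_\eta$ be the first Dirichlet eigenvalue of $S^{n-1}\setminus K_\eta$. If $n=2$, then $\nu_\eta=\pi^2/(2\pi-2\eta)^2\to1/4$ as $\eta\to0$. If $n\ge3$, then $\nu_\eta\to0$, because points have zero capacity. We can thus fix $\eta$ such that
\[
\nu_\eta<\alpha(\alpha+n-2),\qquad \Delta(-r^\alpha)>0\ \text{ on }K_{2\eta}.
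\]
The positive first eigenfunction, extended by zero, satisfies $\Delta_{S^{n-1}}\psi\ge-\nu_\eta\psi$ in the sense of distributions. Average it over the rotations close to the identity, with a smooth weight. We obtain a smooth $\psi\ge0$ that satisfies the same inequality, vanishes on $K_{\eta/2}$ and is positive outside $K_{3\eta/2}$. Moreover
\[
\Delta\big(|x|^\alpha\psi(x/|x|)\big)\ge\big(\alpha(\alpha+n-2)-\nu_\eta\big)\,|x|^{\alpha-2}\psi(x/|x|).
\]
It remains to set $U=-r^\alpha+\Lambda|x|^\alpha\psi(x/|x|)$ with $\Lambda$ large, and to take $\theta_0$ small.
\end{proof}

Let $\ell:\R^n\to[0,1]$ be a smooth function that vanishes on $\Gamma$ and satisfies
\begin{equation}\label{eq:ell}
\forall\eta>0\qquad\inf\{\ell(x):\operatorname{dist}(x,\Gamma)\ge\eta\}>0 .
\end{equation}
A rapidly convergent series of mollified indicator functions will do. Let $\Psi$ be the even convex function defined by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(s)=e^{-1/s^2}$, and let $\zeta(x)=|x|+|x|^2$. Our Lagrangian is
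\[
L(x,v)=\begin{cases}
\ell(x)+\dfrac{\Psi\big(\zeta(x)\,v\cdot\nabla U(x)\big)}{\zeta(x)}&\text{if }x\ne0,\\[2mm]
0&\text{if }x=0.
\end{cases}
\]
It is convex in $v$, and $L(x,0)=\ell(x)\le1$. It is also of class $C^\infty$. Indeed, as $x\to0$ we have $\zeta\nabla U=O(|x|^\alpha)$, the derivatives of $\zeta$, $1/\zeta$ and $\nabla U$ are bounded by powers of $1/|x|$, and $\Psi$ vanishes to infinite order at $0$. So every derivative of the second term tends to $0$ faster than any power of $|x|$, locally uniformly in $v$.

We shall use the superposition principle in the following form, where $a:D^2=\sum_{i,j}a_{ij}\partial_i\partial_j$.

\begin{lemma}\label{lem:sup}\cite[Theorem 2.5]{T}
Let $(q_t)_{t\in[0,1]}$ be a narrowly continuous family of probability measures on $\R^n$, and let $b$ be a Borel vector field with $\int_0^1\!\int|b|\,dq_t\,dt<+\infty$. Suppose that
\begin{equation}\label{eq:FP}
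\partial_tq=\tfrac12\,a:D^2q-\dive(bq)
\end{equation}
in the sense of distributions. Then $dY_t=b(t,Y_t)\,dt+a^{1/2}dW_t$ has a weak solution such that $Y_t$ has law $q_t$ for every $t$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Throughout, $\chi$ is a smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,+\infty[$.

\medskip\noindent
\emph{Construction of a process with zero energy.}
We work in the variable $y=a^{1/2}x=r\omega$. Let $k$ be the probability density on $S^{n-1}$ proportional to $(\cos\theta-\cos\theta_0)_+^3$, and set
\[
\bar a=\int_{S^{n-1}}(a\omega\cdot\omega)\,k(\omega)\,d\omega\in]0,1],\qquad d=\delta/\bar a>p .
\]
The Bessel process with generator $\frac{\bar a}2\big(\partial_r^2+\frac{d-1}r\partial_r\big)$, started at $0$, has at time $t$ the law $f(t,r)r^{n-1}dr$, where
\[
f(t,r)=c\,t^{-d/2}\,r^{d-n}\,e^{-r^2/(2\bar at)}
\]
(see \cite[Ch.~XI]{RY}). The probability densities $q(t,y)=f(t,r)k(\omega)$ converge narrowly to the Dirac mass at $0$ as $t\to0$. Differentiating for $y\neq0$, we find
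\[
g:=\tfrac12\,a:D^2q-\partial_tq=\frac f{r^2}\sum_{i=0}^2\Big(\frac{r^2}t\Big)^ig_i(\theta),
\]
with Lipschitz functions $g_i$ that vanish for $\theta\ge\theta_0$.

The average of the right side of \eqref{eq:lap} against $k$ is twice the Bessel generator applied to $\phi$. Hence $\int\phi(r)g\,dy=0$ for all $\phi\in C_c^\infty(]0,+\infty[)$. It follows that each $g_i$ has zero mean on the sphere, that is, $\int_0^{\theta_0}g_i(s)\sin^{n-2}s\,ds=0$. The functions
\[
j_i(\theta)=\frac1{\sin^{n-2}\theta}\int_0^\theta g_i(s)\sin^{n-2}s\,ds
\]
therefore satisfy $|j_i(\theta)|\le C\theta\,(\theta_0-\theta)_+^2$. Let $e_\theta$ be the unit vector in the direction of increasing $\theta$. Define
\[
b(t,y)=\frac1{r\,k(\omega)}\sum_{i=0}^2\Big(\frac{r^2}t\Big)^ij_i(\theta)\,e_\theta\qquad\text{if }y\ne0,\ 0<\theta<\theta_0,
\]
and $b=0$ elsewhere. Then $b\cdot y=0$, and $\dive(bq)=g$ away from the origin. Since $p<d$ and $p<2$,
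\begin{equation}\label{eq:Lp}
\begin{aligned}
\int_0^1\!\!\int|b|^pq\,dy\,dt
&\le C\int_0^{\theta_0}(\theta_0-\theta)^{3-p}d\theta\int_0^1\!\!\int_0^\infty\Big(1+\frac{r^2}t\Big)^{2p}f\,r^{n-1-p}\,dr\,dt\\
&\le C\int_0^1t^{-p/2}\,dt<+\infty .
\end{aligned}
\end{equation}

We check that \eqref{eq:FP} holds across the origin. For $\phi\in C_c^\infty(\R^n)$ and $0<t_1<t_2\le1$, we need
\[
\int\phi\,q(t_2,\cdot)-\int\phi\,q(t_1,\cdot)=\int_{t_1}^{t_2}\!\!\int\big(\tfrac12\,a:D^2\phi+b\cdot\nabla\phi\big)\,q .
\]
This holds if $\phi$ vanishes near $0$. It also holds if $\phi$ is radial and constant near $0$, by It\^o's formula for the Bessel process. By subtraction we may thus assume that $\phi(0)=0$. Replacing $\phi$ by $\phi\,\chi(r/\varepsilon)$ then changes the left side by $O(\varepsilon)$ and the right side by at most
\[
C\int_{t_1}^{t_2}\!\!\int_{r<2\varepsilon}(\varepsilon^{-1}+|b|)\,q ,
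\]
which tends to $0$ because $d>1$. This proves \eqref{eq:FP}.

Let $Y$ be given by Lemma \ref{lem:sup}. The process $X=\sigma a^{-1/2}Y$ is admissible, with $u_t=\sigma a^{-1/2}b(t,Y_t)$, and $\E\int_0^1|u_t|^pdt<+\infty$ by \eqref{eq:Lp}. For every $t>0$, almost surely, $X_t$ lies in the interior of $\Gamma$. There $\nabla U(X_t)$ is parallel to $a^{1/2}Y_t$, hence orthogonal to $u_t$. Therefore $F(X)=0$.

\medskip\noindent
\emph{Lower bound for bounded velocities.}
Let $\eta=\sigma^2c_0/4$. By convexity, $|s|\le\eta+C\Psi(s)$ for all $s\in\R$. Since $\zeta(x)\ge|x|^{2-\alpha}$, we get $|v\cdot\nabla U|\le\eta|x|^{\alpha-2}+CL(x,v)$, so that for $x\ne0$
\[
\tfrac{\sigma^2}2\Delta U+v\cdot\nabla U\ge\eta|x|^{\alpha-2}-CL(x,v).
\]
Let $w=\Phi(U)$, where $\Phi$ is smooth and non-decreasing, $\Phi(s)=s$ for $s\le1$, and $\Phi$ is constant for $s\ge2$. The function $U$ is uniformly continuous and non-positive on $\Gamma$. By \eqref{eq:ell}, $\ell$ has a positive lower bound on $\{U\ge1\}$. On that set $\nabla U$ is bounded. Setting $\beta(x)=\eta\min\{1,|x|^{\alpha-2}\}$, we deduce that
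\begin{equation}\label{eq:sub}
\forall x\ne0\quad\forall v\in\R^n\qquad\tfrac{\sigma^2}2\Delta w+v\cdot\nabla w\ge\beta(x)-CL(x,v).
\end{equation}

Let $X\in\cA_\infty$. Girsanov's theorem and H\"older's inequality show that $\E|X_t|^{\alpha-2}=O(t^{\alpha/2-1})$, which is integrable on $[0,1]$. The first and second derivatives of $w\,\chi(|x|/\varepsilon)$ are bounded by $C(1+|x|^{\alpha-2})$, uniformly in $\varepsilon\le1$. We apply It\^o's formula to this function, let $\varepsilon\to0$ by dominated convergence, and then use \eqref{eq:sub}:
\[
\E\,w(X_t)\ge\E\int_0^t\beta(X_s)\,ds-CF(X).
\]
Here $C$ is the constant of \eqref{eq:sub}, so it does not depend on $X$. Integrating in $t$ gives
\begin{equation}\label{eq:low}
CF(X)\ge\E\int_0^1\big((1-t)\beta(X_t)-w(X_t)\big)\,dt .
\end{equation}
On $\Gamma$ we have $w=-r^\alpha$, hence $(1-t)\beta-w\ge c_1(1-t)$ with $c_1=\inf(\beta+r^\alpha)>0$. The functions $\beta$ and $-w$ are uniformly continuous and bounded below. Using \eqref{eq:ell} again, we obtain
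\[
(1-t)\beta(x)-w(x)\ge c_1(1-t)-\frac{c_1}4-C'\ell(x)\qquad\text{on }[0,1]\times\R^n .
\]
With \eqref{eq:low} this yields $(C+C')F(X)\ge c_1/4$, and so $m_\infty>0$.
\end{proof}

\begin{remark}
Fix $\sigma>0$ and $1<p<p_n$. For small $\varepsilon>0$, the phenomenon persists for $L+\varepsilon(1+|v|^2)^{p/2}$. This Lagrangian is smooth, autonomous and superlinear, its Hessian in $v$ is positive definite, and it satisfies (G).
\end{remark}

\section{Non-occurrence of the phenomenon for (P$_\sigma$)}

\subsection{Statement and preliminary facts}

\begin{theorem}[\textbf{Non-occurrence from $p_n$ on}]\label{thm:nogap}
Let $n\ge1$ and $\sigma>0$, and let $L:\R^n\times\R^n\to[0,+\infty]$ be a Borel Lagrangian satisfying Condition (G). Then $m_p=m_\infty$ for every $p\ge p_n$.
\end{theorem}

The proof is a verification argument. Since $L$ is autonomous, the value function for bounded velocities is Lipschitz in time. After a small modification, it is then subharmonic in space up to a quadratic term. The difficulty is to apply It\^o's formula to it along a process of $\cA_{p_n}$.

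Replacing $X$ by $X/\sigma$ and $L$ by $L(\sigma\,\cdot,\sigma\,\cdot)$, we assume that $\sigma=1$. The notation of Section 3 is no longer in force. We fix $X\in\cA_{p_n}$ and $K>0$, and set
\[
\tau=\min\Big\{1,\ \inf\Big\{t:\int_0^t|u_s|^{p_n}ds\ge K\Big\}\Big\}.
\]
For a function $g$ of $(t,x,u)$ we write
\[
\av g=\E\int_0^\tau g(t,X_t,u_t)\,dt .
\]
Thus $\av{|u|^{p_n}}\le K$. We denote by $P_s=e^{s\Delta/2}$ the heat semigroup, which acts on $x$ only, as do $\nabla$ and $\Delta$. We set $\cH=\partial_t+\frac12\Delta$.

The next lemma is standard (compare \cite[Ch.~2]{K}); we include its short proof.

\begin{lemma}\label{lem:ito}
(a) If $N\subset\R^{1+n}$ is a Lebesgue negligible Borel set, then $\av{1_N}=0$.

(b) Let $\psi$ be bounded and continuous on $\R^{1+n}$, with $\nabla\psi$ bounded. Let $h$ be locally integrable and bounded below. If $\cH\psi\ge h$ in the sense of distributions, then
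\[
\av{h+u\cdot\nabla\psi}\le\E\,\psi(\tau,X_\tau)-\psi(0,0).
\]
\end{lemma}

\begin{proof}
(a) We may set $u=0$ after $\tau$, so that $\E\int_0^1|u_s|\,ds<+\infty$. For $g\in C_c^\infty(\R^n)$, It\^o's formula gives
\[
\E\,g(X_t)=P_tg(0)+\E\int_0^tu_s\cdot\nabla P_{t-s}g(X_s)\,ds .
\]
For a.e.\ $t$ we have $\int_0^t(t-s)^{-1/2}\,\E|u_s|\,ds<+\infty$. By Fubini's theorem the right side is then the integral of $g$ against a fixed function of $L^1(\R^n)$, so $X_t$ has a density.

(b) Apply It\^o's formula to mollifications of $\psi$ in $(t,x)$. By (a), we can pass to the limit with Fatou's lemma for $h$ and with dominated convergence for $u\cdot\nabla\psi$.
\end{proof}

Let $\cS$ be the class of bounded functions $\varphi:\R\times\R^n\to\R$ such that, for some constant $C$,
\begin{itemize}
\item $\varphi(\cdot,x)$ is $C$-Lipschitz for every $x$;
\item $\varphi(t,\cdot)+C|\cdot|^2$ is subharmonic for every $t$.
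\end{itemize}
Such a function is upper semicontinuous, and it may be discontinuous. We have $\varphi(t,\cdot)\in W^{1,1}_{\rm loc}$, and $\Delta\varphi(t,\cdot)$ is a measure whose total variation on unit balls is uniformly bounded. The density of its absolutely continuous part is
\begin{equation}\label{eq:ac}
\Delta^a\varphi=\lim_{s\to0}\frac{2(P_s\varphi-\varphi)}s\qquad\text{a.e.}
\end{equation}
The absolutely continuous part of the measure $\cH\varphi$ has density $\cH^a\varphi=\partial_t\varphi+\frac12\Delta^a\varphi$. This density is bounded below, and $\cH\varphi\ge\cH^a\varphi$.

\subsection{An It\^o inequality in the plane}

In this subsection $n=2$, so that $\av{|u|^{3/2}}\le K$.

\begin{proposition}\label{prop:plane}
Every $\varphi\in\cS$ satisfies
\begin{equation}\label{eq:ito}
\varphi(0,0)\le\E\,\varphi(\tau,X_\tau)+\av{(\cH^a\varphi+u\cdot\nabla\varphi)^-}.
\end{equation}
\end{proposition}

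We first prove this for H\"older functions. We then show that filling in the small wells of $\varphi$ makes it H\"older.

\begin{lemma}\label{lem:holder}
Inequality \eqref{eq:ito} holds if $\varphi\in\cS$ and $|\varphi(t,x)-\varphi(t,x')|\le C|x-x'|^{1/2}$ for all $t,x,x'$.
\end{lemma}

\begin{proof}
Constants may depend on $\varphi$ and $K$. Let $\mu(t)=\frac12\Delta\varphi(t,\cdot)+C_1$, where $C_1$ is so large that $\mu\ge0$ and $\partial_t\varphi+(\cH^a\varphi)^-\le C_1$. The form of the heat kernel gives
\begin{equation}\label{eq:ker}
|\nabla P_s\nu|\le Cs^{-1/2}P_{2s}|\nu|
\end{equation}
for measures $\nu$. The H\"older bound gives
\begin{equation}\label{eq:hol}
|P_s\varphi-\varphi|\le Cs^{1/4},\qquad|\nabla P_s\varphi|\le Cs^{-1/4},\qquad P_s\mu\le C(1+s^{-3/4}).
\end{equation}
Since $\partial_s\nabla P_s\varphi=\nabla P_s\mu$, we have for $s\le1$
\[
P_s|\nabla\varphi|\le Cs^{-1/4}+C\int_0^sr^{-1/2}P_{s+2r}\mu\,dr\le Cs^{-1/4}.
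\]
By the semigroup property,
\begin{equation}\label{eq:mor}
\forall s>0\qquad P_s|\nabla\varphi|\le C(1+s^{-1/4}).
\end{equation}

\noindent
\emph{A logarithmic bound.}
For $c\in\R$, write $\varphi^c(t,x)=\varphi(t+c,x)$ and $\mu^c(t)=\mu(t+c)$. The function
\[
A(s)=\sup\big\{\av{P_r\mu^c}:r\ge s,\ c\in\R\big\}
\]
is non-increasing, and finite by \eqref{eq:hol}. Let $s\le1$. Lemma \ref{lem:ito} applied to $P_s\varphi^c$, followed by H\"older's inequality, yields
\[
\av{P_s\mu^c}\le C+\av{|u|\,|\nabla P_s\varphi^c|}\le C+C\av{|\nabla P_s\varphi^c|^3}^{1/3}.
\]
For $r\le1$, \eqref{eq:ker} and \eqref{eq:hol} give
\[
|\nabla P_r\mu^c|^3\le Cr^{-3/2}(P_{2r}\mu^c)^3\le Cr^{-3}P_{2r}\mu^c .
\]
We write $\nabla P_s\varphi^c=\nabla P_1\varphi^c-\int_s^1\nabla P_r\mu^c\,dr$ and use Minkowski's inequality to get
\[
\av{P_s\mu^c}\le C+C\log(1/s)\,A(s)^{1/3}.
\]
The right side is non-increasing in $s$ and $A(1)\le C$, so the same bound holds for $A(s)$. Therefore
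\begin{equation}\label{eq:log}
\forall s>0\qquad A(s)\le C\big(1+\log^+(1/s)\big)^{3/2}.
\end{equation}

\noindent
\emph{Construction of a test function.}
Let $M\ge3$ and set
\[
\lambda=M^2(\log M)^{7/2},\qquad h=\min\{\cH^a\varphi,\,M|\nabla\varphi|\}.
\]
Constants will not depend on $M$. We have $-C\le h\le M|\nabla\varphi|$ and $0\le\cH\varphi-h\le\mu$. Moreover
\begin{equation}\label{eq:h}
h+v\cdot\nabla\varphi\ge-(\cH^a\varphi+v\cdot\nabla\varphi)^-\qquad\text{if }|v|\le M .
\end{equation}
The resolvent
\[
Rg(t,x)=\int_0^\infty e^{-\lambda s}P_sg(t+s,x)\,ds
\]
satisfies $\cH R=R\cH=\lambda R-\mathrm{Id}$. We define
\[
\psi=\lambda R\varphi-Rh=\varphi+R(\cH\varphi-h).
\]
The second expression shows that
\[
\cH\psi=h+\lambda R(\cH\varphi-h)\ge h .
\]
By \eqref{eq:mor}, $P_s|h|\le CM(1+s^{-1/4})$. Hence $Rh$ is the uniform limit of the continuous functions obtained by integrating over $s\ge\varepsilon$ only, and $\psi$ is continuous. Since $M\le\lambda^{1/2}$, the first expression for $\psi$, together with \eqref{eq:ker} and \eqref{eq:hol}, gives
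\begin{equation}\label{eq:psi}
\begin{aligned}
|\psi-\varphi|&\le C\lambda^{-1/4}+CM\lambda^{-3/4}\le C\lambda^{-1/4},\\
|\nabla\psi|&\le C\lambda^{1/4}+CM\lambda^{-1/4}\le C\lambda^{1/4}.
\end{aligned}
\end{equation}
The second expression, together with \eqref{eq:ker} and \eqref{eq:log}, gives
\begin{equation}\label{eq:diff}
\av{|\nabla\psi-\nabla\varphi|}\le C\int_0^\infty e^{-\lambda s}s^{-1/2}A(2s)\,ds\le C\lambda^{-1/2}(\log\lambda)^{3/2}.
\end{equation}

\noindent
\emph{Conclusion.}
We apply Lemma \ref{lem:ito} to $\psi$ and $h$. Where $|u|\le M$ we use \eqref{eq:h} and \eqref{eq:diff}. Where $|u|>M$ we use $h+u\cdot\nabla\psi\ge-C\lambda^{1/4}|u|$. In view of \eqref{eq:psi}, inequality \eqref{eq:ito} holds up to an error of at most
\[
C\lambda^{-1/4}+CM\lambda^{-1/2}(\log\lambda)^{3/2}+C\lambda^{1/4}\av{|u|1_{|u|>M}}.
\]
The first two terms are $O((\log M)^{-1/4})$. The third equals
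\[
CM^{1/2}(\log M)^{7/8}\av{|u|1_{|u|>M}},
\]
and its lower limit as $M\to+\infty$ is zero, because
\[
\int_0^\infty M^{-1/2}\av{|u|1_{|u|>M}}\,dM=2\av{|u|^{3/2}}<+\infty,\qquad
\int_3^\infty\frac{dM}{M(\log M)^{7/8}}=+\infty .\qedhere
\]
\end{proof}

The following construction is a one-sided version of Lebesgue's classical device of levelling the local extrema of a function.

\begin{lemma}\label{lem:fill}
Let $\varphi\in\cS$ be such that $\nabla\varphi\ne0$ a.e. There are functions $\varphi_\delta\in\cS$, $0<\delta\le1$, with the same constant $C$ as $\varphi$, that decrease pointwise to $\varphi$ as $\delta\downarrow0$ and have the following properties:
\begin{enumerate}
\item each $\varphi_\delta$ is $1/2$-H\"older in $x$, uniformly in $t$;
\item the sets $D_\delta=\{\varphi_\delta>\varphi\}$ decrease to a Lebesgue negligible set;
\item $\nabla\varphi_\delta=0$ a.e.\ on $D_\delta$;
\item $\nabla\varphi_\delta=\nabla\varphi$ and $\cH^a\varphi_\delta\ge\cH^a\varphi$ a.e.\ outside $D_\delta$.
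\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t$ and let $f=\varphi(t,\cdot)$. Let $O_c$ be the union of the connected components of the open set $\{f<c\}$ whose diameter exceeds $\delta$. The sets $O_c$ increase with $c$. Define
\[
\varphi_\delta(t,x)=f_\delta(x)=\inf\{c:x\in O_c\}.
\]
Then $f_\delta$ is upper semicontinuous, $f\le f_\delta\le\sup f$, and $f_\delta\downarrow f$ as $\delta\downarrow0$. The map $f\mapsto f_\delta$ preserves order and commutes with the addition of constants. So $\varphi_\delta$ is $C$-Lipschitz in $t$.

Suppose that $f(x)<c<f_\delta(x)$. The component of $\{f<c\}$ containing $x$ is disjoint from $O_c$, and it lies in a single component of $\{f<c'\}$ for every $c'\ge c$. Hence $f_\delta$ is constant on it, which proves property 3. In particular, $f_\delta+C|\cdot|^2$ satisfies the sub-mean inequality on small circles around such a point $x$. At a point where $f_\delta=f$, it inherits this inequality from $f$. Thus $\varphi_\delta\in\cS$.

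The non-negative function $\varphi_\delta-\varphi$ belongs to $W^{1,1}_{\rm loc}(\R^3)$. Almost everywhere on its zero set, its first derivatives vanish and, by \eqref{eq:ac}, $\Delta^a(\varphi_\delta-\varphi)\ge0$. This proves property 4.

We turn to property 1. Let $x_0\in\R^2$ and $c>f_\delta(x_0)$. Then $O_c$ contains a path $\gamma$ from $x_0$ to the circle $\partial B(x_0,\delta/2)$, and $f_\delta\le c$ on $\gamma$. Start a planar Brownian motion at $x\in B(x_0,\delta/2)$, and let $Z$ be the point where it first meets $\gamma\cup\partial B(x_0,\delta/2)$. Beurling's estimate \cite[\S3.8]{La} states that
\[
\Prob(|Z-x_0|\ge s)\le C\big(|x-x_0|/s\big)^{1/2}\qquad(0<s\le\delta/2),
\]
with a universal constant. Hence $\E|Z-x_0|^2\le C|x-x_0|^{1/2}$. On $\gamma\cup\partial B(x_0,\delta/2)$ we have
\[
f_\delta\le c+4\delta^{-2}(\sup\varphi-\inf\varphi)\,|\cdot-x_0|^2 .
\]
Since $f_\delta+C|\cdot-x_0|^2$ is subharmonic, it follows that
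\[
f_\delta(x)\le\E\big(f_\delta(Z)+C|Z-x_0|^2\big)\le c+C_\delta|x-x_0|^{1/2}.
\]
We let $c\downarrow f_\delta(x_0)$ and exchange $x$ and $x_0$. As $f_\delta$ is bounded, property 1 follows.

Finally, at a.e.\ $x$ the Sobolev function $f$ is differentiable in the $L^1$ sense: the mean of $|f(y)-f(x)-\nabla f(x)\cdot(y-x)|$ over $B(x,s)$ is $o(s)$ (see \cite[\S6.1]{EG}). At such a point, the sub-mean inequality on $B(x+\xi,|\xi|)$ gives
\[
f(x+\xi)\le f(x)+\nabla f(x)\cdot\xi+o(|\xi|).
\]
If $\nabla f(x)\ne0$, then $f\le f(x)$ on a non-trivial segment issuing from $x$. Thus $f_\delta(x)=f(x)$ once $\delta$ is smaller than the length of this segment. This proves property 2.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plane}]
Assume first that $\nabla\varphi\ne0$ a.e. By Lemmas \ref{lem:holder} and \ref{lem:fill},
\[
\varphi(0,0)\le\varphi_\delta(0,0)\le\E\,\varphi_\delta(\tau,X_\tau)+\av{(\cH^a\varphi+u\cdot\nabla\varphi)^-}+C\av{1_{D_\delta}},
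\]
with $C$ independent of $\delta$. We let $\delta\downarrow0$ and use Lemma \ref{lem:ito}(a).

In general, consider $\varphi+\eta\arctan x_1\in\cS$ for $\eta>0$. The sets where the gradients of these functions vanish are pairwise disjoint, so all but countably many of them are negligible. The perturbation changes the last term of \eqref{eq:ito} by at most $\eta\av{1+|u|}$. We conclude by letting $\eta\to0$ outside the exceptional values.
\end{proof}

\subsection{Non-occurrence of the phenomenon}

\begin{proof}[Proof of Theorem \ref{thm:nogap}]
Since $\cA_\infty\subset\cA_p\subset\cA_{p_n}$, it is enough to prove that $m_\infty\le F(X)$ for the process $X$ fixed above. Let $C_0$ be a bound for both $|\rho(z)|$ and $L(z,\rho(z))$.

\medskip\noindent
\emph{The problem with bounded velocities.}
For an integer $M\ge C_0$, set
\[
H_M(x,\xi)=\inf_{|v|\le M}\{v\cdot\xi+L(x,v)\}.
\]
This function is Lebesgue measurable in $x$ \cite[Proposition 7.47]{BS} and $M$-Lipschitz in $\xi$, and $0\le H_M(x,0)\le C_0$. The contraction principle provides a solution of
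\[
V_M(t,\cdot)=\int_t^1P_{s-t}\,H_M\big(\cdot,\nabla V_M(s,\cdot)\big)\,ds,\qquad t\in[0,1],
\]
such that $V_M$ and $\nabla V_M$ are bounded and continuous. By the $L^q$ estimates for the heat equation, $\partial_tV_M$ and $D^2V_M$ are locally in $L^q$ for every finite $q$, and
\begin{equation}\label{eq:HJB}
\cH V_M+H_M(x,\nabla V_M)=0\quad\text{a.e.},\qquad V_M(1,\cdot)=0 .
\end{equation}
We claim that
\begin{equation}\label{eq:value}
V_M(t,x)=\inf\ \E\int_0^{1-t}L(x+\tilde X_s,\tilde u_s)\,ds ,
\end{equation}
where the infimum is over the admissible $\tilde X$ with $|\tilde u|\le M$. The inequality $\le$ follows from \eqref{eq:HJB} and the It\^o--Krylov formula \cite[Theorem 2.10.1]{K}. For the converse, let $\eta>0$. Measurable selection \cite[Proposition 7.50]{BS} gives a Borel field $b$ with $|b|\le M$ and
\[
b\cdot\nabla V_M+L(x,b)\le H_M(x,\nabla V_M)+\eta\qquad\text{a.e.}
\]
By Girsanov's theorem there is an admissible process with $\tilde u_s=b(t+s,x+\tilde X_s)$ for $s\le1-t$. The same formula shows that its cost is at most $V_M(t,x)+\eta$.

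It follows from \eqref{eq:value} that $V_M$ is non-increasing in $M$, that $m_\infty\le V_M(0,0)$, and that
\begin{equation}\label{eq:time}
0\le V_M(s,x)-V_M(t,x)\le C_0(t-s)\qquad(0\le s\le t\le1).
\end{equation}
The first inequality in \eqref{eq:time} holds because $L\ge0$. For the second, use the above feedback up to time $1-t$ and the feedback $\rho$ afterwards. This is where we need $L$ to be autonomous. In particular $0\le V_M\le C_0$.

\medskip\noindent
\emph{Passage to the class $\cS$.}
Let $\varepsilon>0$ and set
\[
\kappa=1+2\varepsilon C_0,\qquad w_M=V_M+\varepsilon V_M^2 .
\]
We extend $w_M$ by $w_M(0,\cdot)$ for $t<0$ and by $0$ for $t>1$. From now on constants may depend on $\varepsilon$, but not on $M$. By \eqref{eq:HJB}, for a.e.\ $(t,x)\in[0,1]\times\R^n$,
\begin{equation}\label{eq:wM}
\cH w_M+v\cdot\nabla w_M\ge-\kappa L(x,v)+\varepsilon\kappa^{-2}|\nabla w_M|^2\qquad\text{if }|v|\le M .
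\end{equation}
Taking $v=\rho(x)$ and using Young's inequality, we deduce that
\begin{equation}\label{eq:quad}
\forall v\in\R^n\qquad\cH w_M+v\cdot\nabla w_M\ge-C(1+|v|^2).
\end{equation}
Since $\partial_tw_M\le0$, this gives $\Delta w_M(t,\cdot)\ge-2C$ for a.e.\ $t$, and by continuity for every $t$. In view of \eqref{eq:time}, the functions $w_M$ belong to $\cS$ with a common constant. So does their decreasing limit $w$. Moreover
\[
0\le w\le w_M\le\kappa C_0,\qquad w_M(1,\cdot)=0,\qquad m_\infty\le w(0,0).
\]
We shall prove that
\begin{equation}\label{eq:goal}
w(0,0)\le\kappa F(X)+\kappa C_0\,\Prob(\tau<1).
\end{equation}
Letting $K\to+\infty$ and then $\varepsilon\to0$ will give $m_\infty\le F(X)$.

\medskip\noindent
\emph{The case $n\ge3$.}
Apply Lemma \ref{lem:ito} with $\psi=w_M$ and $h=\cH^aw_M$. We use \eqref{eq:wM} where $|u|\le M$ and \eqref{eq:quad} elsewhere, and obtain
\[
w_M(0,0)\le\kappa F(X)+\kappa C_0\,\Prob(\tau<1)+C\av{(1+|u|^2)1_{|u|>M}}.
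\]
Since $\av{|u|^2}\le K$, the last term tends to $0$ as $M\to+\infty$.

\medskip\noindent
\emph{The case $n=1$.}
The functions $w_M(t,\cdot)$ are uniformly bounded and their second derivatives are uniformly bounded below. Hence $|\nabla w_M|\le C$, and \eqref{eq:quad} holds with $|v|$ in place of $|v|^2$. Since $\av{|u|}\le K$, the previous argument applies.

\medskip\noindent
\emph{The case $n=2$.}
For $M'\ge M$, inequality \eqref{eq:wM} gives
\[
\cH w_{M'}+\kappa H_M(x,\nabla w_{M'}/\kappa)\ge0\qquad\text{on }]0,1[\times\R^2 .
\]
A uniformly bounded family of functions whose Laplacians have a common lower bound is relatively compact in $W^{1,1}_{\rm loc}$. So $\nabla w_{M'}\to\nabla w$ in $L^1_{\rm loc}$, first for each $t$ and then, by dominated convergence, in $(t,x)$. As $H_M$ is Lipschitz in $\xi$, the measure $\cH w+\kappa H_M(x,\nabla w/\kappa)$ is non-negative on $]0,1[\times\R^2$, and so is its absolutely continuous part. Since $M$ is arbitrary, for a.e.\ $(t,x)$ in this set we have
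\[
\forall v\in\R^2\qquad\cH^aw+v\cdot\nabla w\ge-\kappa L(x,v).
\]
Proposition \ref{prop:plane} applied to $w$ now gives \eqref{eq:goal}, which completes the proof.
\end{proof}

\subsection{The role of the hypotheses}

Theorem \ref{thm:nogap} is false for $\sigma=0$, by the example \eqref{eq:CM} of Cerf and Mariconda. We end with two scalar examples concerning its other hypotheses. In both, $\sigma>0$ is arbitrary.

\begin{remark}
The bound in (G) cannot be replaced by a local one. Let $L(x,v)=e^{x^4}(v+x)^2$. The Ornstein--Uhlenbeck process, for which $u=-X$, has zero energy and belongs to $\cA_p$ for every finite $p$. If $|u|\le M$, then $|X_t|\ge\sigma|W_t|-M$, and so $F(X)=+\infty$.
\end{remark}

\begin{remark}
Exponents smaller than $2$ are specific to autonomous Lagrangians. Let $1\le p<2$ and $1-1/p<\beta<1/2$, and set
\[
L(t,x,v)=\begin{cases}
0&\text{if }x\ge t^\beta,\\
1&\text{if }x<t^\beta\text{ and }v=0,\\
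+\infty&\text{otherwise.}
\end{cases}
\]
Then $L(t,x,0)\le1$. If $Z$ is a three-dimensional Bessel process started at $0$, then $X_t=t^\beta+\sigma Z_t$ belongs to $\cA_p$ and has zero energy.

Now let $X\in\cA_\infty$ have finite energy, and let $T=\min\{1,\inf\{t>0:X_t\ge t^\beta\}\}$. By the law of the iterated logarithm, $T>0$ a.s. Before $T$ we must have $u=0$, so $T$ coincides with the corresponding time for $\sigma W$. Thus $F(X)\ge\E\,T$, a positive number that does not depend on $X$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ASC} G.~Alberti and F.~Serra Cassano. Non-occurrence of gap for one-dimensional autonomous functionals. In \emph{Calculus of variations, homogenization and continuum mechanics (Marseille, 1993)}, pages 1--17. World Scientific, 1994.

\bibitem{BS} D.~P.~Bertsekas and S.~E.~Shreve. \emph{Stochastic optimal control: the discrete time case}. Academic Press, 1978.

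\bibitem{CM} R.~Cerf and C.~Mariconda. Occurrence of gap for one-dimensional scalar autonomous functionals with one end point condition. arXiv:2209.03820.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure theory and fine properties of functions}. CRC Press, 1992.

\bibitem{FS} W.~H.~Fleming and H.~M.~Soner. \emph{Controlled Markov processes and viscosity solutions}. Springer, second edition, 2006.

\bibitem{HM} A.~C.~Heinricher and V.~J.~Mizel. A stochastic control problem with different value functions for singular and absolutely continuous control. In \emph{Proceedings of the 25th IEEE Conference on Decision and Control}, 1986.

\bibitem{K} N.~V.~Krylov. \emph{Controlled diffusion processes}. Springer, 1980.

\bibitem{K2} N.~V.~Krylov. On potentials of It\^o's processes with drift in $L_{d+1}$. arXiv:2102.10694.

\bibitem{La} G.~F.~Lawler. \emph{Conformally invariant processes in the plane}. American Mathematical Society, 2005.

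\bibitem{M} C.~Mariconda. Non-occurrence of gap for one-dimensional non autonomous functionals. arXiv:2201.06155.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous martingales and Brownian motion}. Springer, third edition, 1999.

\bibitem{T} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, 2016. arXiv:1507.01357.

\bibitem{Z} V.~V.~Zhikov. On Lavrentiev's phenomenon. \emph{Russian J. Math. Phys.}, 3:249--269, 1995.

\end{thebibliography}
\end{document}
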